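# Sharp Logarithmic Factors for Noiseless Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel ridge regression (KRR) on $n$ noiseless i.i.d. samples is known to be minimax optimal up to logarithmic factors. We determine these factors for a fixed target $f^*\in\mathcal H^s$, with the error measured in $\mathcal H^p$. The only hypothesis on the kernel is an upper bound on its maximal degrees of freedom, matching an eigenvalue decay $j^{-\beta}$.

With penalty $\lambda\asymp n^{-\beta}$, the expected squared error is $O(n^{-\beta(s-p)})$, with no logarithm. This includes misspecified targets and norms stronger than the native one. For $0\le p\le1\le s\le2$ and every smaller penalty, down to interpolation, we prove the bound
$$n^{-\beta(s-p)}\big(1+\log\min\{n,\,n^{-\beta}/\lambda\}\big)^{\beta(1-p)},$$
and we construct one kernel that attains it for all $n$ and $\lambda$. Optimal rates can therefore require a ridge penalty even without noise. The main tool is a sampling inequality for data-dependent functions, in which the logarithm of the dimension is replaced by the logarithm of a stability constant.

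**MSC2020 Math Subject Classifications:** 41A25, 46E22, 60B20, 62G08

## 1 Introduction

We study the recovery of a function $f^*:\mathcal X\to\mathbb R$ from its exact values at independent random points $x_1,\dots,x_n$. Given a kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H$, KRR returns
$$\hat f_\lambda=\operatorname*{argmin}_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n\big(f(x_i)-f^*(x_i)\big)^2+\lambda\|f\|_{\mathcal H}^2 .$$
Its limit $\hat f_0$ as $\lambda\downarrow0$ is the minimum-norm interpolant.

Long, Peng and Wu [13] developed a general theory of this estimator. For $0\le p\le s\le2$, their main theorems bound $\|\hat f_\lambda-f^*\|_{\mathcal H^p}^2$ by a multiple of $\lambda^{s-p}$ once
$$n\gtrsim F(\lambda)\log\big(F(\lambda)/\delta\big). \tag{1}$$
Here $F$ is a maximal degree of freedom (DoF) and $\delta$ is the failure probability. For $p\le1\le s$, the bound at the smallest such $\lambda$ also holds for all smaller penalties. When the eigenvalues decay like $j^{-\beta}$, the resulting rate is $(\log n/n)^{\beta(s-p)}$, whereas the lower bound is $n^{-\beta(s-p)}$.

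The logarithm in (1) comes from matrix concentration, which controls all functions in $\mathcal H$ at once. If one sample must serve all targets, this loss is unavoidable, already for Sobolev spaces [10, Theorem 2]. In a learning problem, however, the target is fixed before the sample is drawn. This leaves the following question:

> *Which logarithmic factor does noiseless KRR incur on a fixed target, and how does it depend on the penalty?*

### 1.1 Our Contribution

We answer this question in the framework of [13]. For this summary, let $\|f^*\|_{\mathcal H^s}\le1$ and suppose that the relevant maximal DoFs are $O(t^{-1/\beta})$ at level $t$.

**Optimal rates without logarithms.** For $\lambda\asymp n^{-\beta}$ and $0\le p\le s\le2$ with $p<2-1/\beta$, we prove
$$\mathbb E\|\hat f_\lambda-f^*\|_{\mathcal H^p}^2\lesssim n^{-\beta(s-p)} .$$
This matches the minimax lower bound up to a constant. With weighted sampling, it holds for every kernel with eigenvalues $O(j^{-\beta})$.

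**The sharp dependence on the penalty.** For $0\le\lambda\le n^{-\beta}$, put
$$L=L(n,\lambda):=1+\log\min\{n,\ n^{-\beta}/\lambda\}. \tag{2}$$
For $0\le p\le1\le s\le2$, we prove
$$\mathbb E\|\hat f_\lambda-f^*\|_{\mathcal H^p}^2\lesssim n^{-\beta(s-p)}L^{\beta(1-p)} .$$
The corresponding factor in [13] is $(\log n)^{\beta(s-p)}$. We reduce both the argument of the logarithm and its exponent. For $s>1$, the bound improves even at $\lambda=0$.

**The under-regularization effect.** One kernel attains the last bound for all $n,\lambda,s,p$ in the stated ranges. For this kernel and $p<1$, every choice $\lambda=o(n^{-\beta})$ is suboptimal.

**Technical innovations.** Behind these rates is a replacement of (1) by the condition
$$n\gtrsim F_1(t)\log\frac{et}{\delta\lambda}\qquad\text{for all }t\ge\nu,$$
under which the error is governed by $\nu$. The logarithm now involves a ratio of penalties, and no dimension. A sample of this size may fail to control the $L^2$ norm of some functions in $\mathcal H$. We show that a stable procedure cannot concentrate its output on those functions (Theorem 3.2).

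### 1.2 Related Work

**KRR in the noiseless regime.** The closest work is [13], whose setting and DoFs we adopt. It builds on the integral operator analysis of noisy KRR [5, 8] and on [1]. Nearly optimal $L^2$ rates appear in [2, 12]. Cheng et al. [6] report $L^2$ rates in probability without explicit logarithms, for targets with power-law coefficients and under regularity conditions on the features. Sharp bounds are also available for sub-Gaussian or otherwise concentrated features [15, 19]. We assume only an upper bound on the DoFs, and we treat all of $\mathcal H^s$ and the norms $\mathcal H^p$.

**Analyses without matrix concentration.** Mourtada and Rosasco [16] use exchangeability to prove a logarithm-free bound with the prefactor $(1+\sup_xk(x,x)/(n\lambda))^2$. This prefactor is bounded only for $\lambda\gtrsim1/n$, and their bias bound does not improve beyond $s=1$. We borrow their leave-one-out step and the viewpoint of algorithmic stability [4]. We also use the contraction estimate behind the randomized Kaczmarz method [18]. Our resampling step is inspired by the hybrid argument of quantum query complexity [3].

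**Sampling recovery.** Other algorithms are known to reach the optimal $L^2$ order. These include least squares at selected points [7], multilevel Monte Carlo [9], and local polynomial methods for Sobolev functions at i.i.d. points [10]. Our results concern KRR itself.

### 1.3 Notations

The norm of $L^2(\rho)$ is $\|\cdot\|_\rho$, and $X$ denotes the sample $\{x_1,\dots,x_n\}$. For a finite multiset $D$ of any size, we put $\langle f,g\rangle_D=\frac1n\sum_{x\in D}f(x)g(x)$, with seminorm $\|\cdot\|_D$. The multisets $D+x$ and $D-x$ arise by adding and deleting one copy of $x$. All data-dependent objects are assumed measurable. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ are absolute, except in results on polynomial decay, where they may depend on $\beta$ and on the constants in the hypotheses.

## 2 Preliminaries

**Kernel and interpolation spaces.** Let $\rho$ be a probability measure on $\mathcal X$. We assume that $k(x,x')=\sum_{j\ge1}\mu_je_j(x)e_j(x')$ pointwise, where $\mu_1\ge\mu_2\ge\dots>0$ are summable and the $e_j$ are orthonormal in $L^2(\rho)$. For $s\ge0$, the space $\mathcal H^s$ consists of the functions $f=\sum_jf_je_j$ with
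$$\|f\|_{\mathcal H^s}^2=\sum_j\mu_j^{-s}f_j^2<\infty .$$
Thus $\mathcal H^1=\mathcal H$. The population bias of the target is
$$B_\lambda=\Big(\sum_j\Big(\frac{\lambda}{\mu_j+\lambda}\Big)^2(f_j^*)^2\Big)^{1/2}.$$
It satisfies $B_\lambda\le\lambda^{s/2}\|f^*\|_{\mathcal H^s}$ for $0\le s\le2$.

**Weighted KRR and DoFs.** As in [13], the inputs may be drawn from $q\,d\rho$ for a density $q>0$. The $i$-th squared residual is then weighted by $1/q(x_i)$. The maximal $\gamma$-DoF is
$$F_\gamma(t)=\operatorname*{ess\,sup}_x\frac1{q(x)}\sum_j\Big(\frac{\mu_j}{\mu_j+t}\Big)^\gamma e_j(x)^2 .$$
Suppose that $q\equiv1$, $\mu_j\lesssim j^{-\beta}$ and $\gamma>1/\beta$. Then $F_\gamma(t)\lesssim t^{-1/\beta}$ if the eigenfunctions are uniformly bounded, or if $k$ and $\rho$ are invariant under a transitive group [13, Section 3]. Periodic kernels and dot-product kernels on spheres are examples.

Replacing $(\rho,e_j,f^*)$ by $(q\,d\rho,\ e_j/\sqrt q,\ f^*/\sqrt q)$ preserves the DoFs and all errors. We therefore take $q\equiv1$ in the proofs. After deleting a null set, we may also treat the essential suprema as suprema.

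**A scale of equivalent norms.** For $t>0$ and $g\in\mathcal H$, let $|g|_t^2=\|g\|_\rho^2+t\|g\|_{\mathcal H}^2$. Cauchy–Schwarz and the inequality $a^p\le1+a$ give
$$g(x)^2\le F_1(t)\,|g|_t^2,\qquad \|g\|_{\mathcal H^p}^2\le t^{-p}|g|_t^2\quad(0\le p\le1). \tag{3}$$

## 3 The Stable Sampling Inequality

The standard analysis relies on the following consequence of the operator Bernstein inequality [14]. It is the case $\gamma=1$ of the lemma on concentration of the empirical operator in [13]. If $n\ge5F_1(t)\max\{1,\log(14F_1(t)/\delta)\}$, then with probability at least $1-\delta$,
$$|g|_t^2\le4\big(\|g\|_X^2+t\|g\|_{\mathcal H}^2\big)\qquad\text{for all }g\in\mathcal H. \tag{4}$$
We need such an inequality for only one function, which depends on the sample. The next definition quantifies this dependence.

**Definition 3.1 (Stable weight).** Let $\kappa\ge1$. A family of nonnegative functions $\omega_D\in L^2(\rho)$, indexed by finite multisets, is *$(\kappa,S)$-stable* if the following hold.

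1. For all $D$ and $D'$,
$$\max\Big\{\sup_x|\omega_D(x)-\omega_{D'}(x)|,\ \sqrt n\,\|\omega_D-\omega_{D'}\|_\rho\Big\}\le\kappa\sum_{x\in D\triangle D'}\omega_D(x).$$
2. $\mathbb E\|\omega_D\|_\rho^2\le S$ whenever $D$ is an i.i.d. sample of size at most $n$.

The model example is the absolute residual of a strongly convex least-squares fit. A data point moves such a fit only in proportion to the residual at that point.

**Theorem 3.2 (Stable sampling inequality).** There is an absolute constant $C_1\ge1$ with the following property. Let $n\ge C_1F_1(t)$, and let $\omega$ be $(\kappa,S)$-stable. Suppose that the functions $u_D\in\mathcal H$ satisfy $|u_{D+x}-u_D|_t\le\kappa n^{-1/2}\omega_D(x)$ for all $D$ and $x$. Then
$$\mathbb E|u_X|_t^2\le C_1\,\mathbb E\big[\|u_X\|_X^2+t\|u_X\|_{\mathcal H}^2\big]+C_1\kappa^3S\exp\Big(-\frac{n}{C_1F_1(t)}\Big).$$

The proof is in Appendix C. The remainder is small as soon as $n\gtrsim F_1(t)\log(e\kappa)$.

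## 4 Main Results

### 4.1 Lower Bounds

Fixing the target before sampling does not lower the minimax order. The following bound is essentially due to Novak [17].

**Proposition 4.1.** For $0\le p\le s$, every estimator $\hat f$ based on the data satisfies
$$\sup_{\|f^*\|_{\mathcal H^s}\le1}\mathbb E\|\hat f-f^*\|_{\mathcal H^p}^2\ge\tfrac12\mu_{2n}^{s-p}.$$

### 4.2 Upper Bounds

Let $C_0$ be a large absolute constant, fixed in Appendix B.2.

**Definition 4.2 (Effective penalty).** Let $\lambda>0$ and $\delta\in(0,1]$. A number $\nu\ge\lambda$ is *effective for $(n,\lambda,\delta)$* if
$$n\ge C_0F_1(t)\log\frac{et}{\delta\lambda}\qquad\text{for all }t\ge\nu. \tag{5}$$

**Theorem 4.3 (General kernels).** Let $n\ge2$, $0\le p\le s\le2$, $p<2$ and $\|f^*\|_{\mathcal H^s}\le1$.

1. **All smoothness levels.** If $\nu$ is effective for $(n,\lambda,1)$, then
$$\mathbb E\|\hat f_\lambda-f^*\|_\rho^2\lesssim(\nu/\lambda)^2B_\lambda^2,\qquad \mathbb E\|\hat f_\lambda-f^*\|_{\mathcal H^p}^2\lesssim(\nu/\lambda)^2\,\Theta\,\lambda^{s-p}.$$
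Here $\Theta=1$ for $p\le1$, and $\Theta=1+F_{2-p}(\lambda)/n$ for $p>1$.

2. **The well-specified case $p\le1\le s$.**

   (a) If $\nu$ is effective for $(n,\lambda,\delta)$, then $\|\hat f_\lambda-f^*\|_{\mathcal H^p}^2\lesssim\nu^{s-p}$ with probability at least $1-\delta$.

   (b) If $\nu$ is effective for $(n,\lambda,1)$ and $\lambda_*\ge\lambda$ is effective for $(n,\lambda_*,1)$, then
$$\mathbb E\|\hat f_\lambda-f^*\|_{\mathcal H^p}^2\lesssim\nu^{1-p}\lambda_*^{s-1}.$$

When $\nu\asymp\lambda$, part 1 is an oracle inequality: on every target, KRR is within a constant factor of the estimator with the same penalty and infinitely many samples.

**Theorem 4.4 (Polynomial decay).** In the setting of Theorem 4.3, suppose that $F_1(t)\le At^{-1/\beta}$ for all $t>0$, where $\beta>1$. If $p>1$, suppose that $F_{2-p}$ satisfies the same bound.

1. Fix $c>0$. For all $\lambda\ge cn^{-\beta}$, we have $\mathbb E\|\hat f_\lambda-f^*\|_{\mathcal H^p}^2\lesssim\lambda^{s-p}$.
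2. If $p\le1\le s$, then for all $0\le\lambda\le n^{-\beta}$, with $L$ as in (2),
$$\mathbb E\|\hat f_\lambda-f^*\|_{\mathcal H^p}^2\lesssim n^{-\beta(s-p)}L^{\beta(1-p)}.$$

**Remark 4.5 (Arbitrary eigenfunctions).** Suppose only that $\mu_j\lesssim j^{-\beta}$, and fix $p<2-1/\beta$. Put $\gamma=\min\{1,2-p\}$ and $\lambda=n^{-\beta}$. In the spirit of [1, 11], take
$$q\ \propto\ 1+\frac1n\sum_{l\ge0}2^{l/(2\beta)}\sum_j\Big(\frac{\mu_j}{\mu_j+2^l\lambda}\Big)^\gamma e_j^2 .$$
The inner sum has integral $O(n2^{-l/\beta})$, so the normalizing constant is $O(1)$. Hence $F_1(t)\le F_\gamma(t)\lesssim n(t/\lambda)^{-1/(2\beta)}$ for $t\ge\lambda$. A constant multiple of $\lambda$ is then effective, and Theorem 4.3 gives the rate $n^{-\beta(s-p)}$.

**Comparison with existing results on noiseless KRR.** For $\mu_j\asymp j^{-\beta}$, Proposition 4.1 and Theorem 4.4 close the logarithmic gap of [13] for fixed targets, over the whole range of $(s,p)$ treated there. Our bounds are not uniform over the unit ball of $\mathcal H^s$, and by [10] they cannot be. For $s<1$ or $p>1$ they are stated in expectation, so the tail bounds of [13] remain preferable at very small failure probabilities.

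## 5 The Under-Regularization Effect

In the experiments of [13] with the Brownian kernel, the error decreases as $\lambda\downarrow0$. One might therefore suspect that the factor $L$ in Theorem 4.4 is an artifact of the proof. The next theorem shows that it is necessary.

**Theorem 5.1.** Let $\beta>1$, let $\rho$ be uniform on $[0,1]$, and let $q\equiv1$. There is a bounded kernel with $\mu_j\asymp j^{-\beta}$ and $F_1(t)\lesssim t^{-1/\beta}$ such that, for all $n\ge2$, $0\le\lambda\le n^{-\beta}$ and $0\le p\le1\le s\le2$,
$$\sup_{\|f^*\|_{\mathcal H^s}\le1}\mathbb E\|\hat f_\lambda-f^*\|_{\mathcal H^p}^2\asymp n^{-\beta(s-p)}L^{\beta(1-p)} .$$

The construction ties the mean of a function on cells of length about $1/n$ to its mean on cells of length about $L/n$. Many short cells contain no data, so the error has a nonzero mean on them. The tie forces a nonzero mean on the long cells as well. A very small penalty then confines this part of the error to the few long cells without data, where it must have large amplitude.

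## 6 Conclusion and Discussion

Under a DoF condition alone, noiseless KRR with $\lambda\asymp n^{-\beta}$ attains the minimax order on every fixed target. In the well-specified case, a smaller penalty costs exactly the factor $L^{\beta(1-p)}$ in the worst case over kernels.

Two questions remain. The kernel of Theorem 5.1 is not group invariant, and we do not know whether interpolation can lose a logarithm for an invariant kernel. We also do not determine the sharp error for $\lambda\ll n^{-\beta}$ when $s<1$ or $p>1$.

# Appendix

## A Anchored KRR Solutions

We make KRR stable by adding a small multiple of the population loss. For $\lambda>0$ and $r\in[\lambda,\infty]$, define
$$h_D^r=\operatorname*{argmin}_{h\in\mathcal H}\ \|f^*-h\|_D^2+\frac\lambda r\|f^*-h\|_\rho^2+\lambda\|h\|_{\mathcal H}^2,\qquad v_D^r=f^*-h_D^r .$$
Then $v_X^\infty=f^*-\hat f_\lambda$. By strong convexity, $h_D^r\to h_D^\infty$ in $\mathcal H$ as $r\to\infty$. The optimality condition is
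$$\langle v_D^r,g\rangle_D+\frac\lambda r\langle v_D^r,g\rangle_\rho=\lambda\langle h_D^r,g\rangle_{\mathcal H}\qquad(g\in\mathcal H). \tag{6}$$

**Changing the data.** Subtract (6) for $D'$ from (6) for $D$, with $g=v_D^r-v_{D'}^r\in\mathcal H$. This gives
$$\|g\|_{D'}^2+\frac\lambda r\|g\|_\rho^2+\lambda\|g\|_{\mathcal H}^2=\langle v_D^r,g\rangle_{D'}-\langle v_D^r,g\rangle_D . \tag{7}$$
Let $t\le r<\infty$ and $F_1(t)\le n$. The left side is at least $(\lambda/r)|g|_t^2$, and $|g(x)|\le\sqrt n\,|g|_t$ by (3). Hence
$$\sup_x|g(x)|\le\sqrt n\,|g|_t\le\frac r\lambda\sum_{x\in D\triangle D'}|v_D^r(x)| . \tag{8}$$

**An a priori bound.** Let $\Pi$ be the projection onto the $e_j$ with $\mu_j\ge\lambda$. Put $f^+=\Pi f^*$ and $f^-=f^*-f^+$. By the definition of $B_\lambda$, we have $\|f^-\|_\rho\le2B_\lambda$ and $\lambda\langle f^+,g\rangle_{\mathcal H}\le2B_\lambda\|g\|_\rho$ for $g\in\mathcal H$.

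Take $g=f^+-h_D^r=v_D^r-f^-$ in (6), and use $-\langle f^-,g\rangle_D\le\|g\|_D^2+\frac14\|f^-\|_D^2$. We obtain
$$\frac\lambda r\|g\|_\rho^2+\lambda\|g\|_{\mathcal H}^2\le4B_\lambda\|g\|_\rho+\tfrac14\|f^-\|_D^2 . \tag{9}$$
For $r<\infty$, this implies $\|g\|_\rho\le4(r/\lambda)B_\lambda+\frac12\sqrt{r/\lambda}\,\|f^-\|_D$. If $D$ is an i.i.d. sample of size at most $n$, then $\mathbb E\|f^-\|_D^2\le4B_\lambda^2$, and so
$$\big(\mathbb E\|v_D^r\|_\rho^2\big)^{1/2}\le7(r/\lambda)B_\lambda . \tag{10}$$

**Well-specified targets.** Let $s\in[1,2]$ and $\|f^*\|_{\mathcal H^s}\le1$. Then $v=v_X^r$ attains the maximum
$$V(\lambda,r):=\max_{g\in\mathcal H}\Big\{2\langle f^*,g\rangle_{\mathcal H}-\lambda^{-1}\|g\|_X^2-r^{-1}\|g\|_\rho^2-\|g\|_{\mathcal H}^2\Big\}. \tag{11}$$
This quantity is nondecreasing in $\lambda$ and in $r$. Since $\langle f^*,v\rangle_{\mathcal H}\le\|v\|_{\mathcal H^{2-s}}$, (3) gives, for every $t>0$,
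$$V(\lambda,r)=\lambda^{-1}\|v\|_X^2+r^{-1}\|v\|_\rho^2+\|v\|_{\mathcal H}^2=\langle f^*,v\rangle_{\mathcal H}\le t^{s/2-1}|v|_t . \tag{12}$$
Taking $t=r$ yields the first bound below. The second follows from $|v|_t^2\le\|v\|_\rho^2+t^{s/2}|v|_t$:
$$\|v_X^r\|_\rho\le r^{s/2},\qquad |v_X^\infty|_t\le\|v_X^\infty\|_\rho+t^{s/2}. \tag{13}$$

## B Proofs of Main Theorems

### B.1 Proof of Proposition 4.1

Equip $\operatorname{span}\{e_1,\dots,e_{2n}\}$ with the $\mathcal H^p$ inner product. Draw $f$ uniformly from its sphere of radius $\mu_{2n}^{(s-p)/2}$, so that $\|f\|_{\mathcal H^s}\le1$. Given the inputs, let $P$ be the orthogonal projection onto the functions in this space that vanish on them. Its rank is at least $n$.

The targets $f$ and $f-2Pf$ have the same law and produce the same data. The average of their squared errors is at least $\|Pf\|_{\mathcal H^p}^2$, whose mean is at least $\frac12\mu_{2n}^{s-p}$. ∎

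### B.2 Proof of Theorem 4.3

The main step is to show that removing the anchor costs only a constant factor.

**Proposition B.1.** Let $\nu\ge\lambda$ satisfy (5) with $C_0/2$ in place of $C_0$, and put $r_0=2C_1\nu$. Then
$$\|v_X^\infty\|_\rho\le5\|v_X^{r_0}\|_\rho+\Xi,\qquad\text{where}\quad\mathbb E\,\Xi^2\le\delta B_\lambda^2 .$$

*Proof.* For $l\ge0$, put $t_l=2^l\nu$, $r_l=4^lr_0$ and $w_D=v_D^{r_{l+1}}-v_D^{r_l}$. Subtracting the two optimality conditions (6), tested with $w_D$, gives
$$\|w_D\|_D^2+\frac{\lambda}{r_{l+1}}\|w_D\|_\rho^2+\lambda\|w_D\|_{\mathcal H}^2=\Big(\frac\lambda{r_l}-\frac\lambda{r_{l+1}}\Big)\langle v_D^{r_l},w_D\rangle_\rho .$$
Multiplying by $t_l/\lambda\ge1$, we find
$$\|w_D\|_D^2+t_l\|w_D\|_{\mathcal H}^2\le\frac{\sigma_D\,|w_D|_{t_l}}{2C_1},\qquad\sigma_D:=2^{-l}\|v_D^{r_l}\|_\rho .$$
Define $u_D=(1-\sigma_D/|w_D|_{t_l})_+\,w_D$, with $u_D=0$ if $w_D=0$. If $u_D\ne0$, then $\sigma_D<|w_D|_{t_l}$. By homogeneity, we have in all cases
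$$\|u_D\|_D^2+t_l\|u_D\|_{\mathcal H}^2\le|u_D|_{t_l}^2/(2C_1). \tag{14}$$

Let $\omega_D=|v_D^{r_l}|+|v_D^{r_{l+1}}|$ and $\kappa=2r_{l+1}/\lambda$. Taking $C_0\ge2C_1$ ensures $n\ge C_1F_1(t_l)$. By (8) and (10), $\omega$ is $(\kappa,49\kappa^2B_\lambda^2)$-stable. Soft thresholding is $1$-Lipschitz in both the vector and the threshold, so (8) also gives $|u_{D+x}-u_D|_{t_l}\le\kappa n^{-1/2}\omega_D(x)$.

Write $\Xi_l=|u_X|_{t_l}$, which is square integrable by (9). By (14), the first term on the right in Theorem 3.2 can be absorbed into the left side. Therefore
$$\mathbb E\,\Xi_l^2\le98C_1\kappa^5B_\lambda^2\Big(\frac{\delta\lambda}{et_l}\Big)^{C_0/(2C_1)} .$$
Now $\kappa\le16C_1(t_l/\lambda)^2$ and $4^l\le(t_l/\lambda)^2$. We can thus fix an absolute constant $C_0$ for which $\mathbb E\,\Xi_l^2\le4^{-l}\delta B_\lambda^2/100$ for all $l$.

Finally, $\|w_X\|_\rho\le\sigma_X+\Xi_l$, so
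$$\|v_X^{r_{l+1}}\|_\rho\le(1+2^{-l})\|v_X^{r_l}\|_\rho+\Xi_l .$$
Iterate this and use $\prod_{l\ge0}(1+2^{-l})<5$. The claim follows from Minkowski's inequality, with $\Xi=5\sum_l\Xi_l$. ∎

For the rest of the proof, write $v=v_X^\infty$.

**Case I: part 1 with $p\le1$.** Proposition B.1 and (10) give $\mathbb E\|v\|_\rho^2\lesssim(\nu/\lambda)^2B_\lambda^2$. For $g=v-f^-$, inequality (9) with $r=\infty$ then yields
$$\mathbb E|g|_\lambda^2\lesssim(\nu/\lambda)^2B_\lambda^2\le(\nu/\lambda)^2\lambda^s . \tag{15}$$
The $\mathcal H^p$ bound follows from (3) and $\|f^-\|_{\mathcal H^p}^2\le\lambda^{s-p}$.

**Case II: part 1 with $1<p<2$.** Decompose $v=\Pi g+f^--(I-\Pi)\hat f_\lambda$. Since $\|\Pi g\|_{\mathcal H^p}^2\le\lambda^{-p}\|g\|_\rho^2$, the first term is controlled by (15). The second is bounded as in Case I. For the third, testing (6) with each $e_j$ gives
$$\|(I-\Pi)\hat f_\lambda\|_{\mathcal H^p}^2=\lambda^{-p}\Big\|\frac1n\sum_iv(x_i)\phi_i\Big\|_{\ell^2}^2,\qquad\phi_i=\big((\mu_j/\lambda)^{1-p/2}e_j(x_i)\big)_{j:\,\mu_j<\lambda}.$$
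Here $\mathbb E[\phi_i\otimes\phi_i]\preceq I$ and $\|\phi_i\|^2\le\Phi:=2F_{2-p}(\lambda)$.

Let $v^{(i)}=v_{X-x_i}^\infty$ and $\mathcal R=\mathbb E\,v^{(i)}(x_i)^2=\mathbb E\|v^{(i)}\|_\rho^2$. This is the risk of KRR with $n-1$ points and penalty $\lambda n/(n-1)\le2\lambda$. Proposition B.1 applies to it with $2\nu$ in place of $\nu$. Since $B_{2\lambda}\le2B_\lambda$, we get $\mathcal R\lesssim(\nu/\lambda)^2B_\lambda^2$.

By (7) with $D=X-x_2$ and $D'=X$,
$$\sum_i\big(v(x_i)-v^{(2)}(x_i)\big)^2\le v^{(2)}(x_2)^2 .$$
Put $\alpha_1=v^{(2)}(x_1)$, $\alpha_2=v^{(1)}(x_2)$ and $\eta_i=v(x_i)-\alpha_i$. By exchangeability,
$$\mathbb E\,v(x_i)^2\lesssim\mathcal R,\qquad\mathbb E\eta_i^2\lesssim\mathcal R/n,\qquad\mathbb E\alpha_i^2\lesssim\mathcal R .$$
The diagonal terms of $\mathbb E\|\frac1n\sum_iv(x_i)\phi_i\|^2$ thus contribute $O(\Phi\mathcal R/n)$. The off-diagonal terms contribute at most $|\mathbb E[v(x_1)v(x_2)\langle\phi_1,\phi_2\rangle]|$, which we expand as follows.

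- Given $x_3,\dots,x_n$, the vectors $\alpha_1\phi_1$ and $\alpha_2\phi_2$ are i.i.d. Hence $\mathbb E[\alpha_1\alpha_2\langle\phi_1,\phi_2\rangle]=\mathbb E\|\mathbb E_{x_1}\alpha_1\phi_1\|^2\le\mathbb E\alpha_1^2$.
- Since $\alpha_1$ does not depend on $x_2$, we have $|\mathbb E[\alpha_1\eta_2\langle\phi_1,\phi_2\rangle]|\le(\Phi\,\mathbb E\alpha_1^2\,\mathbb E\eta_2^2)^{1/2}$. The symmetric term has the same bound.
- Lastly, $|\mathbb E[\eta_1\eta_2\langle\phi_1,\phi_2\rangle]|\le\Phi\,\mathbb E\eta_1^2$.

The total is $O((1+\Phi/n)\mathcal R)$, as required.

**Case III: part 2.** By Markov's inequality, $\Xi\le B_\lambda\le\nu^{s/2}$ with probability at least $1-\delta$. On this event, Proposition B.1 and (13) give $|v|_\nu\lesssim\nu^{s/2}$. Statement (a) now follows from (3).

For (b), apply (12), (13) and Case I with penalty $\lambda_*$ and $t=\lambda_*$. Together with the monotonicity of $V$, this gives
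$$\mathbb EV(\lambda,r)\le\mathbb EV(\lambda_*,\infty)\lesssim\lambda_*^{s-1}\qquad\text{for all }\lambda\le\lambda_*\text{ and all }r. \tag{16}$$
By (12), $\mathbb E\|v_X^{r_0}\|_\rho^2\lesssim\nu\lambda_*^{s-1}$ and $\mathbb E\|v\|_{\mathcal H}^2\lesssim\lambda_*^{s-1}$. Also, $B_\lambda^2\le\lambda^s\le\nu\lambda_*^{s-1}$. Proposition B.1 therefore gives $\mathbb E|v|_\nu^2\lesssim\nu\lambda_*^{s-1}$, and (3) completes the proof. ∎

### B.3 Proof of Theorem 4.4

For $t\ge\nu\ge\lambda$, we have
$$t^{-1/\beta}\log(et/\lambda)\le\nu^{-1/\beta}\big(\log(e\nu/\lambda)+\beta\big).$$
Let $\ell=1+\log\max\{1,n^{-\beta}/\lambda\}$ and $\nu=\max\{\lambda,C(\ell/n)^\beta\}$, where $C\ge1$. Then $\nu^{-1/\beta}\le C^{-1/\beta}n/\ell$ and $\log(e\nu/\lambda)\le(1+\beta+\log C)\ell$. So $\nu$ is effective for $(n,\lambda,1)$ once $C=C(A,\beta)$ is large. In particular, $\lambda_*=Cn^{-\beta}$ is effective for $(n,\lambda_*,1)$.

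If $\lambda\ge cn^{-\beta}$, then $\nu\lesssim\lambda$ and $\Theta\lesssim1$, which proves part 1. If $n^{-\beta-1}\le\lambda\le n^{-\beta}$, then $\ell=L$, and part 2 follows from statement 2(b) of Theorem 4.3.

Now let $0<\lambda<n^{-\beta-1}$, so that $L=1+\log n$. For a suitable $t\asymp(L/n)^\beta$ with $t\ge\lambda$, inequality (4) holds with probability at least $1-n^{-2\beta}$. On this event, (3) and (12) give $\|v\|_{\mathcal H^p}^2\le4t^{1-p}V(\lambda,\infty)$. On its complement, $\|v\|_{\mathcal H}\le\|f^*\|_{\mathcal H}$ gives $\|v\|_{\mathcal H^p}^2\le\mu_1^{s-p}$. Here $\mu_1\lesssim1$, because $F_1(\mu_1)\ge1/2$. By (16),
$$\mathbb E\|v\|_{\mathcal H^p}^2\lesssim t^{1-p}\lambda_*^{s-1}+n^{-2\beta}\lesssim n^{-\beta(s-p)}L^{\beta(1-p)} .$$
Fatou's lemma extends this to $\lambda=0$. ∎

### B.4 Proof of Theorem 5.1

**The kernel.** For integers $l\ge6$ and $1\le r\le l$, put $m=4^l$ and $a=2^l$. Block $(l,r)$ consists of long intervals $J_1,\dots,J_a$ of length $1/m$ and short intervals $J_1',\dots,J_a'$ of length $1/(mr)$. The total length of all blocks is at most $\sum_{l\ge6}l2^{1-l}<1/2$, so we can place all intervals disjointly in $[0,1/2)$.

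Write $\varphi_J=|J|^{(\beta-1)/2}\mathbf 1_J$. The space attached to a block consists of the functions
$$g=\sum_ic_i\varphi_{J_i}+\sum_id_i\varphi_{J_i'}\quad\text{with}\quad\sum_ic_i=e^{-r/2}\sum_id_i,$$
with norm $\|g\|_{\mathcal H}^2=\|c\|^2+\|d\|^2$. On $[1/2,1]$, take the eigenfunctions $2\sin(2\pi jx)$ with eigenvalues $j^{-\beta}$. Let $\mathcal H$ be the orthogonal sum of all these spaces. Its kernel is bounded.

For $x$ in one of the intervals $J$,
$$\sup_{g\ne0}\frac{g(x)^2}{|g|_t^2}\le\frac{|J|^{\beta-1}}{|J|^\beta+t}\le t^{-1/\beta}.$$
For $x\ge1/2$, this supremum is at most $4\sum_j(1+tj^\beta)^{-1}$. Hence $F_1(t)\lesssim t^{-1/\beta}$. Since $F_1(\mu_j)\ge j/2$, we get $\mu_j\lesssim j^{-\beta}$, and the sine functions give $\mu_j\ge j^{-\beta}$.

The upper bound now follows from Theorem 4.4. For bounded $L$, the lower bound is Proposition 4.1. We may therefore assume that $L$, and hence $n\ge e^{L-1}$, exceeds a large absolute constant.

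**The target.** Choose $m=4^l\in[10n/L,40n/L)$ and $r=\lfloor n/m\rfloor$. Since $L\le1+\log n$, we have
$$L/40-1\le r\le L/10\le l,\qquad n/2\le mr\le n,\qquad ae^{-r}\ge n^{1/4}.$$
Block $(l,r)$ splits into three subspaces that are orthogonal in both $\mathcal H$ and $L^2(\rho)$. They are eigenspaces:

- $E=\{d=0,\ \sum_ic_i=0\}$, with eigenvalue $m^{-\beta}$;
- $\{c=0,\ \sum_id_i=0\}$, with eigenvalue $(mr)^{-\beta}$;
- the line on which $c$ and $d$ are constant, with eigenvalue at least $(mr)^{-\beta}\ge n^{-\beta}$.

Let $f$ be the element of this line with $d_i=a^{-1/2}/(1+e^{-r})$. Then $\|f\|_{\mathcal H}\le1$ and $\|f\|_{\mathcal H^s}^2\le n^{\beta(s-1)}$. For $g$ in the block, $\langle f,g\rangle_{\mathcal H}=\tau:=a^{-1/2}\sum_id_i$.

**The residual.** If $J$ contains $n_J$ sample points, put $\alpha_J=(1+n_J|J|^{\beta-1}/(n\lambda))^{-1}$. For $\lambda=0$, this and the formulas below are understood as limits. By (11), the residual $v=f-\hat f_\lambda$ lies in the block and maximizes
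$$2\tau-\sum_ic_i^2/\alpha_{J_i}-\sum_id_i^2/\alpha_{J_i'} .$$
Set $P=e^ra^{-1}\sum_i\alpha_{J_i}$ and $P'=a^{-1}\sum_i\alpha_{J_i'}$. For fixed $\tau$, Cauchy–Schwarz shows that the optimum has $c_i\propto\alpha_{J_i}$ and $d_i\propto\alpha_{J_i'}$. Its value is $2\tau-\tau^2/P-\tau^2/P'$. Consequently,
$$\tau=\frac{PP'}{P+P'}\le1,\qquad c_i=\alpha_{J_i}\,\frac{e^{r/2}}{\sqrt a}\,\frac{P'}{P+P'} .$$

A long interval is empty with probability in $[e^{-r-2},e^{-r}]$, and a short one with probability at least $e^{-3}$. Emptiness indicators of disjoint intervals are negatively correlated. By Chebyshev's inequality, the following hold together with probability at least $1/2$:

- the number of empty long intervals lies in $[ae^{-r}/20,\ 2ae^{-r}]$;
- at least $a/50$ short intervals are empty.

An occupied long interval has $\alpha_J\le n\lambda m^{\beta-1}\le\lambda n^\beta\le e^{1-L}\le e^{-r}$. On the above event, we thus have $P\le3$ and $1/50\le P'\le1$. Summing over the empty long intervals gives $\|c\|^2\ge1/(20\cdot200^2)$.

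The projection of $v$ onto $E$ has squared $\mathcal H$-norm $\|c\|^2-e^{-r}\tau^2$, which is $\gtrsim1$ because $r$ is large. Hence $\mathbb E\|v\|_{\mathcal H^p}^2\gtrsim m^{-\beta(1-p)}\gtrsim(L/n)^{\beta(1-p)}$. Dividing by $\|f\|_{\mathcal H^s}^2$ proves the theorem. ∎

## C Proof of the Stable Sampling Inequality

If $F_1(t)\le1/2$, then (3) gives $|u|_t^2\le2t\|u\|_{\mathcal H}^2$ for every $u\in\mathcal H$, and Theorem 3.2 holds. Otherwise, put
$$N=3F_1(t),\qquad m=\lfloor n/12\rfloor,\qquad K=m/N,\qquad\varepsilon=10^{-4}.$$
For $C_1\ge72$, we have $K\ge1$ and $K\asymp n/F_1(t)$.

Throughout this appendix, the Hilbert space is $(\mathcal H,|\cdot|_t)$, and we drop the subscript $t$. Let $a_x$ represent evaluation at $x$, so that $|a_x|^2\le F_1(t)$. Define
$$\Sigma=\int a_x\otimes a_x\,d\rho(x)\preceq I,\qquad A(x)=a_x\otimes a_x+I-\Sigma .$$
Then $\langle g,A(x)g\rangle=g(x)^2+t\|g\|_{\mathcal H}^2$, $\int A\,d\rho=I$, and $0\preceq A(x)\preceq NI$.

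Choose disjoint sets $I_0,\dots,I_{11}\subset\{1,\dots,n\}$ of size $m$, with $n\in I_0$. Let $M_b=\frac1m\sum_{i\in I_b}A(x_i)$, and let $Q_b$ be the spectral projection of $M_b$ onto $[0,\varepsilon]$. Finally, let $y\sim\rho$ be independent of $X$, and put
$$D=X-x_n,\qquad M_-=M_0-\tfrac1m a_{x_n}\otimes a_{x_n},\qquad R_-=(I+M_-)^{-1},\qquad h=R_-a_y/\sqrt N .$$
The operator $R_-$ is a contraction that depends only on the points indexed by $I_0\setminus\{n\}$.

### C.1 The Key Lemma

The range of $Q_b$ consists of the functions that block $b$ fails to control. We show that $h$ is nearly orthogonal to one of these ranges, even after the sample is reweighted by $\omega^2$.

**Lemma C.1.** If $\omega$ is $(\kappa,S)$-stable, then
$$\mathbb E\Big[\omega_D(y)^2\prod_{b=1}^{11}|Q_bh|\Big]\lesssim\kappa^3Se^{-K/400}.$$

*Proof.* **Step 1: reduction to products.** Let $\psi(x)=I-A(x)/N$. Then $0\preceq\psi(x)\preceq I$ and $\int\psi^2d\rho\preceq(1-1/N)I$.

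For each $b\ge1$, draw $m$ indices uniformly with replacement from $I_b$, independently of everything else. Let $W_b$ be the ordered product of the corresponding operators $\psi(x_i)$. Its average over the draws is $(I-M_b/N)^m$. Therefore
$$|Q_bh|\le(1-\varepsilon/N)^{-m}\big|(I-M_b/N)^mh\big|\le e^{2\varepsilon K}\,\mathbb E_{\rm draws}|W_bh| .$$

Let $J_b$ be the set of indices drawn exactly once. We have $\mathbb E|J_b|\ge m/e$, and changing one draw changes $|J_b|$ by at most $2$. McDiarmid's inequality gives $\mathbb P(|J_b|<m/4)\le e^{-m/200}\le e^{-K/200}$.

Put $Z_b=|W_bh|^2\le1$ and $\theta=e^{-K/4}$. Since $22\varepsilon<1/400$, it suffices to prove
$$\mathbb E\Big[\omega_D(y)^2\prod_bZ_b^{1/2}\Big]\lesssim\kappa^3KS\,\theta^{1/2} \tag{17}$$
for fixed draws with $|J_b|\ge m/4$ for all $b$. Let $J=\bigcup_bJ_b$. We call the points of $D$ with index outside $J$ *frozen*.

**Step 2: influential regions.** Fix $b$, and relabel $J_b$ as $1,\dots,\ell$ in order of application. Then
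$$W_b=T_\ell\psi(x_\ell)\cdots T_1\psi(x_1)T_0,$$
where the $T_i$ are contractions that depend only on frozen points. Define
$$\Gamma_1=T_0h\otimes T_0h,\qquad\Gamma_{i+1}=T_i\Big(\int\psi(x)\Gamma_i\psi(x)\,d\rho(x)\Big)T_i^* .$$
These positive operators depend only on $y$ and the frozen points. By induction,
$$\operatorname{tr}\Gamma_i\le(1-1/N)^{i-1},\qquad\mathbb E_y\Gamma_i\preceq I/N .$$
In particular, $\operatorname{tr}\Gamma_{\ell+1}\le\theta$.

Put $z_x=a_x/\sqrt N$ and $U_i=\{x:\langle z_x,\Gamma_iz_x\rangle>\theta^2\}$. With $\pi=1/(N\theta^2)$, Markov's inequality gives
$$\rho(U_i)\le\pi\ \text{ for every }y,\qquad\mathbb P_y(x\in U_i)\le\pi\ \text{ for every }x. \tag{18}$$
Doing this for each $b$ defines $U_i$ for all $i\in J$.

**Step 3: a coupling.** Condition on $y$ and the frozen points. For $i\in J$, draw $o_i\sim\rho(\cdot\mid U_i^c)$ and $\xi_i,\xi_i'\sim\rho$, all independently. If $\rho(U_i^c)=0$, choose $o_i$ arbitrarily. Set
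$$x_i=\begin{cases}\xi_i,&\xi_i\in U_i,\\ o_i,&\text{otherwise},\end{cases}\qquad x_i'=\begin{cases}\xi_i',&\xi_i'\in U_i,\\ o_i,&\text{otherwise}.\end{cases}$$
Together with the frozen points, these define $D$ and a second sample $D'$. Each of them is an i.i.d. sample independent of $y$.

Let $\chi_i=\mathbf 1\{\xi_i\in U_i\text{ or }\xi_i'\in U_i\}$. If $\chi_i=0$, then $x_i=x_i'$. The law of $(x_i,x_i')$ restricted to the event $\{\chi_i=1\}$ is $\rho\otimes\rho$ restricted to the pairs with a coordinate in $U_i$.

Let $\mathcal F$ be generated by $y$, the frozen points and all the $o_i$. Given $\mathcal F$, the variables $x_i$ and $x_i'$, $i\in J$, are all independent. Define
$$\zeta_b=\mathbb E[Z_b\mid\mathcal F],\qquad\mathcal G=\{\zeta_b\le\theta^{1/2}\text{ for all }b\}.$$

**Step 4: the contribution of $\mathcal G^c$.** Fix $b$ and use the labels of Step 2. Let $V_i=T_\ell\psi(x_\ell)\cdots\psi(x_{i+1})T_i$, with $V_\ell=T_\ell$. Put
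$$G_i=\mathbb E[V_i^*V_i\mid\mathcal F],\qquad g_i(x)=\operatorname{tr}\big(G_i\psi(x)\Gamma_i\psi(x)\big).$$
Here $0\preceq G_i\preceq I$, and $G_i$ does not depend on $o_i$. Conditional independence gives
$$\mathbb E[g_1(x_1)\mid\mathcal F]=\zeta_b,\qquad\mathbb E[g_{i+1}(x_{i+1})\mid\mathcal F]=\int g_i\,d\rho,\qquad\int g_\ell\,d\rho=\operatorname{tr}\Gamma_{\ell+1}.$$
By telescoping, $\zeta_b=\operatorname{tr}\Gamma_{\ell+1}+\sum_id_i$, where
$$d_i=\mathbb E[g_i(x_i)\mid\mathcal F]-\int g_i\,d\rho=\int_{U_i^c}\big(g_i(o_i)-g_i(x)\big)\,d\rho(x).$$

Write $\psi(x)=\Psi-z_x\otimes z_x$, where $\Psi=I-(I-\Sigma)/N$ is a contraction. Up to a term independent of $x$, the function $g_i$ equals
$$\tilde g_i(x)=-2\langle\Gamma_iz_x,\Psi G_iz_x\rangle+\langle z_x,G_iz_x\rangle\langle z_x,\Gamma_iz_x\rangle .$$
Let $\alpha(x)=|\Gamma_i^{1/2}z_x|$ and $\alpha'(x)=|\Gamma_i^{1/2}\Psi G_iz_x|$. Since $\operatorname{tr}\Gamma_i\le1$, both are bounded by $1$ and have $L^2(\rho)$-norm at most $N^{-1/2}$. On $U_i^c$ we have $\alpha\le\theta$, and so $|\tilde g_i|\le\theta(2\alpha'+\alpha)$. It follows that
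$$\mathbb E_{o_i}d_i=0,\qquad|d_i|\le6\theta,\qquad\mathbb E_{o_i}d_i^2\le9\theta^2/N .$$

Let $\Omega=\omega_D(y)$ and $\Omega_i=\omega_{D-x_i}(y)$. The latter does not depend on $o_i$, so $\mathbb E[\Omega_i^2d_i]=0$. Stability gives $\mathbb E\Omega_i^2\le S$ and $\mathbb E(\Omega-\Omega_i)^2\le\kappa^2S/n$. By Cauchy–Schwarz,
$$\mathbb E[\Omega^2d_i]=\mathbb E\big[(\Omega-\Omega_i)^2d_i\big]+2\,\mathbb E\big[(\Omega-\Omega_i)\Omega_id_i\big]\le\frac{6\theta\kappa^2S}{n}+\frac{6\theta\kappa S}{\sqrt{nN}} .$$
Summing over $i$ yields $\mathbb E[\Omega^2\zeta_b]\lesssim\kappa^2\sqrt K\,S\theta$. Since $\mathbf 1_{\mathcal G^c}\le\theta^{-1/2}\sum_b\zeta_b$, we conclude that
$$\mathbb E[\Omega^2\mathbf 1_{\mathcal G^c}]\lesssim\kappa^2\sqrt K\,S\,\theta^{1/2}. \tag{19}$$

**Step 5: the contribution of $\mathcal G$.** By stability,
$$\Omega\le\omega_{D'}(y)+\kappa\sum_{i\in J}\chi_iY_i,\qquad Y_i=\omega_{D'}(x_i)+\omega_{D'}(x_i'). \tag{20}$$
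We first bound the second moments of these terms. Let $D_i$ be either $D-x_i$ or $D'-x_i'$. Given the frozen points, $D_i$ is independent of $(y,x_i,x_i',\chi_i)$. Let $\xi$ be one of $y,x_i,x_i'$. Integrating out the other two with the help of (18) and Step 3, we find
$$\mathbb E[\chi_i\,\omega_{D_i}(\xi)^2]\le2\pi S .$$
Stability gives $\omega_{D_i+x}(\xi)\le\omega_{D_i}(\xi)+\kappa\,\omega_{D_i}(x)$. Hence
$$\mathbb E[\chi_i\Omega^2]+\mathbb E[\chi_iY_i^2]\lesssim\kappa^2\pi S . \tag{21}$$

Condition on $\mathcal F$, $D'$, $\xi_i$ and $\xi_i'$. The ten variables $Z_b$ with $i\notin J_b$ are then independent with means $\zeta_b$, and the remaining one is at most $1$. By Cauchy–Schwarz and (21),
$$\mathbb E\Big[\Omega\,\chi_iY_i\,\mathbf 1_{\mathcal G}\prod_bZ_b^{1/2}\Big]\le\big(\mathbb E[\chi_i\Omega^2]\big)^{1/2}\big(\theta^5\,\mathbb E[\chi_iY_i^2]\big)^{1/2}\lesssim\kappa^2\pi S\,\theta^{5/2}.$$
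In the same way, $\mathbb E[\Omega\,\omega_{D'}(y)\mathbf 1_{\mathcal G}\prod_bZ_b^{1/2}]\le S\theta^{5/2}$.

Apply (20) to one factor of $\Omega^2$, and use $n\pi\lesssim K\theta^{-2}$. This gives
$$\mathbb E\Big[\Omega^2\mathbf 1_{\mathcal G}\prod_bZ_b^{1/2}\Big]\lesssim\kappa^3KS\,\theta^{1/2}.$$
Together with (19), this proves (17). ∎

### C.2 Proof of Theorem 3.2

Write $u=u_X$, $u'=u_{D+y}$ and $\mathcal E=\mathbb E[\|u\|_X^2+t\|u\|_{\mathcal H}^2]$. By exchangeability, $\mathbb E\langle u,M_bu\rangle=\mathcal E$ for every $b$. Hence
$$\mathbb E|(I-Q_b)u|^2\le\mathcal E/\varepsilon . \tag{22}$$

Since $I-\Sigma\preceq M_-\preceq M_0$, both $|(I-R_-)u|^2$ and $\langle R_-u,(I-\Sigma)R_-u\rangle$ are at most $\langle u,M_0u\rangle$. Moreover, $\langle R_-u,\Sigma R_-u\rangle=\mathbb E_y\langle R_-a_y,u\rangle^2$. Therefore
$$\mathbb E|u|^2\le4\mathcal E+2\,\mathbb E\langle R_-a_y,u\rangle^2 . \tag{23}$$
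For each $b\ge1$, we decompose
$$\langle R_-a_y,u\rangle=\langle R_-a_y,(I-Q_b)u\rangle+\langle R_-a_y,Q_bu'\rangle+\sqrt N\,\langle Q_bh,u-u'\rangle .$$
We use this with the index $b$ that minimizes $|Q_bh|$. The squares of the first two terms are bounded by their sums over all eleven indices, so we may estimate them for fixed $b$.

**The first term.** Its mean square is at most $\mathcal E/\varepsilon$, by (22) and $\Sigma\preceq I$.

**The second term.** Exchanging $y$ and $x_n$ shows that it has the law of $\langle R_-a_{x_n},Q_bu\rangle$. Let $R=(I+M_0)^{-1}$. The Sherman–Morrison formula gives
$$R_-a_{x_n}=\big(1+\langle a_{x_n},R_-a_{x_n}\rangle/m\big)Ra_{x_n},$$
and the scalar factor lies in $[1,2]$. The vector $RQ_bu$ is symmetric in the points indexed by $I_0$. So the mean square is at most
$$4\,\mathbb E\big|M_0^{1/2}RQ_bu\big|^2\le8\,\mathbb E\big|M_0^{1/2}u\big|^2+8\,\mathbb E|(I-Q_b)u|^2\lesssim\mathcal E .$$

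**The third term.** By hypothesis, $|u-u'|\le\kappa n^{-1/2}(\omega_D(x_n)+\omega_D(y))$. Neither $h$ nor the $Q_b$ with $b\ge1$ depend on $x_n$. We integrate out $x_n$ and use $N\le n$. The mean square is then at most
$$2\kappa^2\,\mathbb E\Big[\bar\omega_D(y)^2\min_{b\ge1}|Q_bh|^2\Big],\qquad\bar\omega_D=\omega_D+\|\omega_D\|_\rho .$$
The weight $\bar\omega$ is $(2\kappa,4S)$-stable, and $\min_b|Q_bh|^2\le(\prod_b|Q_bh|)^{2/11}$. By Hölder's inequality and Lemma C.1, this expression is
$$\lesssim\kappa^2S^{9/11}\big(\kappa^3Se^{-K/400}\big)^{2/11}\le\kappa^3Se^{-K/2200}.$$

Inserting the three estimates into (23) gives $\mathbb E|u|^2\lesssim\mathcal E+\kappa^3Se^{-K/2200}$. Since $K\asymp n/F_1(t)$, the theorem holds for a sufficiently large absolute constant $C_1$. ∎
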